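\documentclass[a4paper,runningheads,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Scon}{\mathbb{S}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{One Reduction for the Ordinal Motif Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Ordinal motifs describe a concept lattice through surjective
  scale-measures onto familiar scales. The main theorem of Hirth,
  Horn, Stumme and Hanika states that, given two finite formal
  contexts, it is NP-complete to decide whether there is a surjective
  scale-measure between them, and likewise whether there is a
  surjective full one. We prove both statements by one short reduction
  from the Hamiltonian cycle problem, which encodes the edges of a
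  graph as duplicate objects. The same reduction settles the two local
  variants. It also supplies the surjectivity that the theorem demands
  in the full case and that the argument in the original preprint does
  not provide.

  \keywords{Formal Concept Analysis \and Ordinal Motifs \and
    Scale-Measures \and Closure System \and NP-Completeness}
\end{abstract}

\section{Introduction}

A large concept lattice becomes easier to read once familiar patterns,
such as chains, Boolean lattices or crowns, have been located in it.
Hirth, Horn, Stumme and Hanika~\cite{motifs} call such patterns
\emph{ordinal motifs}. They model an occurrence of a motif with a tool
from Formal Concept Analysis (FCA), the
\emph{scale-measure}~\cite{fca-book,smeasure}. This is a map from the
objects of the data to those of the motif under which closed sets have
closed pre-images. It is \emph{full} if all closed sets of the data
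arise as such pre-images. Their main theorem asserts NP-completeness
for the existence of a surjective scale-measure (DSM) and for the
existence of a surjective full scale-measure (DfSM).

The proof in~\cite{motifs} uses two reductions, from subgraph
isomorphism for DSM and from induced subgraph isomorphism for DfSM. The
maps built in the second one are in general not surjective, so it
treats a variant of DfSM rather than the problem as
defined.\footnote{All our references to~\cite{motifs} concern the arXiv
  version of April 2023.} For DSM alone, the same authors later gave a
very short reduction from the Hamiltonian cycle problem, with a crown
as the scale~\cite[Proposition 3.2]{explain}. It does not extend to
DfSM, which is in P for crowns~\cite[Proposition 3.1]{explain}. In all
three reductions the vertices of a graph become objects and its edges
become closed sets.

In this work we also start from Hamiltonian cycles, but we take the
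vertices as \emph{attributes}. Every pair of vertices becomes an object,
and the pairs that are edges are listed twice. A surjective
scale-measure between two such contexts has to permute the attributes,
and it can cover a duplicated object only by a duplicated one.
Conversely, merging duplicates is a full scale-measure. The two
reductions and four implications of the earlier proof are thereby
replaced with one reduction and two implications. The only result on
which our proof of the theorem depends is the NP-completeness of the
Hamiltonian cycle problem.

The ingredients have classical precedents. Recording a graph by the
values one and two on all pairs of vertices is familiar from the
textbook reduction to the traveling salesman problem~\cite{gj}.
Recovering vertices from their sets of incident edges goes back to
Whitney~\cite{whitney}. That side constraints can make an isomorphism
problem NP-complete was shown by Lubiw~\cite{lubiw}.

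Finally, and independently of the main proof, we look at the role of
surjectivity. We treat the variant of DfSM without it in a few lines,
and we show that a hardness proof for DfSM itself needs duplicate
objects in the scale, unless the polynomial hierarchy collapses.

\section{Ordinal Motifs}

We first fix notation and state the decision problems. We then show how
a given map is checked, and prove the theorem in
Section~\ref{sec:problems}.

\subsection{Formal Concept Analysis}

Our notation is that of Ganter and Wille~\cite{fca-book}. A
\emph{formal context} $\K=(G,M,I)$ consists of a set $G$ of objects, a
set $M$ of attributes and a relation $I\subseteq G\times M$ that tells
which object has which attribute. All contexts are finite and are given
by their incidence tables. For $B\subseteq M$ let $B'$ be the set of
objects having all attributes in $B$, and for $A\subseteq G$ let $A'$
be the set of attributes common to all objects in $A$.

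The sets $B'$ with $B\subseteq M$ are the \emph{extents} of $\K$, and
$\Ext(\K)$ is the set of all of them. Equivalently, the extents are the
intersections of \emph{attribute extents} $\{m\}'$, where the empty
intersection is $G$. A set $A\subseteq G$ is an extent iff $A''=A$. Two
distinct objects with the same attributes are called \emph{duplicates}.
For $H\subseteq G$ we write $\K[H,M]\coloneqq(H,M,I\cap(H\times M))$.
The extents of this context are the sets $B'\cap H$ with
$B\subseteq M$.

\subsection{Scale-Measures}

\begin{definition}[(Full) Scale-Measure~\cite{fca-book,motifs}]
  Let $\K=(G_\K,M_\K,I_\K)$ and $\Scon=(G_\Scon,M_\Scon,I_\Scon)$ be
  contexts, the second being called the \emph{scale}. For a map
  $\sigma\colon G_\K\to G_\Scon$ put
  $\sigma^{-1}(\Ext(\Scon))\coloneqq
  \{\sigma^{-1}(A)\mid A\in\Ext(\Scon)\}$. Then $\sigma$ is a
  \emph{scale-measure} from $\K$ to $\Scon$ iff
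  \[\sigma^{-1}(\Ext(\Scon))\subseteq\Ext(\K),\]
  and it is \emph{full} iff equality holds. A \emph{local (full)
    scale-measure} is a (full) scale-measure from $\K[H,M_\K]$ to
  $\Scon$ for some $H\subseteq G_\K$.
\end{definition}

As in~\cite{motifs}, any context may serve as a scale.

\begin{problem}[Deciding Ordinal Motifs~\cite{motifs}]
  The input consists of two contexts $\K$ and $\Scon$.
  \begin{description}
  \item[DSM:] Is there a surjective scale-measure from $\K$ to $\Scon$?
  \item[DfSM:] Is there a surjective full scale-measure from $\K$ to
    $\Scon$?
  \end{description}
\end{problem}

\subsection{Recognizing Scale-Measures}

That a given map can be checked efficiently is known,
see~\cite[Corollary 21]{smeasure} and~\cite{motifs}. We include the
argument to be self-contained.

\begin{lemma}[Checking a Map]\label{lem:check}
  Given $\K$, $\Scon$ and $\sigma\colon G_\K\to G_\Scon$, one can
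  decide in polynomial time whether $\sigma$ is a (full) scale-measure.
\end{lemma}
\begin{proof}
  Give every $g\in G_\K$ the attributes that $\sigma(g)$ has in
  $\Scon$. This defines a context on $G_\K$ whose set of extents is
  $\sigma^{-1}(\Ext(\Scon))$. It therefore suffices to test
  $\Ext(\K_1)\subseteq\Ext(\K_2)$ for two contexts on the same objects.
  This inclusion holds iff every attribute extent $A$ of $\K_1$
  satisfies $A''=A$ in $\K_2$.\qed
\end{proof}

\subsection{Ordinal Motif Problems}\label{sec:problems}

Graphs are finite, simple and undirected, and an edge is a two-element
set of vertices. It is NP-complete to decide whether a graph has a
Hamiltonian cycle, i.e., a cycle through all of its
vertices~\cite{karp,gj}. Clearly, we may assume that there are at least
four vertices.

\begin{definition}[Pair Context]
  Let $(V,E)$ be a graph with $\abs{V}\geq4$. Its \emph{pair context}
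  $\K_E$ has the attribute set $V$. Its object set $G_E$ contains an
  object $g_e$ for every two-element set $e\subseteq V$, and a second
  object $\bar g_e$ for every $e\in E$. The attributes of $g_e$ and of
  $\bar g_e$ are exactly the two elements of $e$.
\end{definition}

For $B\subseteq V$ we write $B^E$ for the extent $B'$ in $\K_E$. We have
$\emptyset^E=G_E$, and the remaining extents are read off from the
definition.
\begin{description}
\item[(P1)] The sets $\{v\}^E$, $v\in V$, are pairwise distinct proper
  subsets of $G_E$, each with at least $\abs{V}-1\geq3$ elements.
\item[(P2)] If $\abs{B}\geq2$, then $\abs{B^E}\leq2$, with equality iff
  $B\in E$.
\end{description}
For (P1), note that $g_{\{u,w\}}$ lies in $\{u\}^E$ but not in
$\{v\}^E$ whenever $u,v,w$ are distinct.

\begin{theorem}[Ordinal Motif Problems]\label{thm:main}
  DSM and DfSM are NP-complete.
\end{theorem}
\begin{proof}
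  \textbf{hardness:} Given a graph $(V,E)$ with $\abs{V}\geq4$, arrange
  $V$ in an arbitrary cyclic order and let $C$ be the set of
  consecutive pairs. The contexts $\K\coloneqq\K_E$ and
  $\Scon\coloneqq\K_C$ can be built in polynomial time. We show that a
  surjective scale-measure yields a Hamiltonian cycle of $(V,E)$, and
  that a Hamiltonian cycle yields a surjective \emph{full}
  scale-measure. This proves the hardness of both problems.
  \begin{itemize}
  \item[$\Rightarrow$] Let $\sigma$ be a surjective scale-measure from
    $\K_E$ to $\K_C$. Under a surjection, distinct sets have distinct
    pre-images, and no set is larger than its pre-image. By (P1), the
    sets $\sigma^{-1}(\{v\}^C)$ are thus pairwise distinct extents of
    $\K_E$ that differ from $G_E$ and have at least three elements. By
    (P2), such an extent is of the form $B^E$ with $\abs{B}=1$. Hence
    there is a permutation $\pi$ of $V$ with
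    $\sigma^{-1}(\{v\}^C)=\{\pi(v)\}^E$ for all $v\in V$. For
    $\{u,v\}\in C$, the set
    \[
      \{\pi(u),\pi(v)\}^E
      =\sigma^{-1}(\{u\}^C)\cap\sigma^{-1}(\{v\}^C)
      =\sigma^{-1}(\{u,v\}^C)
    \]
    has at least $\abs{\{u,v\}^C}=2$ elements, so
    $\{\pi(u),\pi(v)\}\in E$ by (P2). Thus $\pi$ carries $C$ to a
    Hamiltonian cycle of $(V,E)$.
  \item[$\Leftarrow$] Let $(V,E)$ have a Hamiltonian cycle. Renaming
    its vertices only renames the objects and attributes of $\K_E$, so
    we may assume $C\subseteq E$. Let $\sigma\colon G_E\to G_C$ send
    $\bar g_e$ to $g_e$ for $e\in E\setminus C$ and fix all other
    objects. This map is surjective, and every object has the same
    attributes as its image. Hence $\sigma^{-1}(B^C)=B^E$ for all
    $B\subseteq V$, so $\sigma$ is a full scale-measure.
  \end{itemize}
  \textbf{completeness:} Both problems are in NP, since one can guess
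  $\sigma$, check that it is onto, and apply
  Lemma~\ref{lem:check}.\qed
\end{proof}

The local problems, for which~\cite{motifs} indicates modified
reductions, need no new construction.

\begin{corollary}[Local Ordinal Motif Problems]
  Given $\K$ and $\Scon$, it is NP-complete to decide whether there is
  a surjective local scale-measure from $\K$ to $\Scon$. The same holds
  for surjective local full scale-measures.
\end{corollary}
\begin{proof}
  For membership in NP, guess the domain $H$ along with $\sigma$. For
  hardness, use the same instances. The map in ($\Leftarrow$) is a
  local full scale-measure with $H=G_E$. In ($\Rightarrow$), replace
  $G_E$ by $H$ and every $B^E$ by $B^E\cap H$. The argument remains
  valid, because (P2) was applied to $\K_E$ only as an upper bound on
  the size of an extent.\qed
\end{proof}

\section{Surjectivity and Duplicate Objects}

For the full case, the reduction in~\cite{motifs} maps the vertices of
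a pattern graph injectively into those of a host graph. Such a map is
not onto when the host is larger. For example, the triangle is an
induced subgraph of the complete graph on four vertices, but three
objects cannot be mapped onto four. What that argument establishes is
the following statement. We prove it as well, so that both readings of
the theorem are covered. It suffices to specialize the reduction
of~\cite{motifs} to patterns without edges.

\begin{proposition}[Full Scale-Measures without Surjectivity]
  Given $\K$ and $\Scon$, it is NP-complete to decide whether there is
  a full, not necessarily surjective, scale-measure from $\K$ to
  $\Scon$.
\end{proposition}
\begin{proof}
  Membership in NP follows from Lemma~\ref{lem:check}. It is
  NP-complete to decide, given a graph $(V,E)$ and
  $3\leq k\leq\abs{V}$, whether there are $k$ pairwise non-adjacent
  vertices~\cite{gj}. Let $[k]\coloneqq\{1,\dots,k\}$,
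  $\K\coloneqq([k],[k],=)$ and
  $\Scon\coloneqq(V,E\cup\{\{v\}\mid v\in V\},\in)$. The extents of
  $\K$ are $\emptyset$, the singletons and $[k]$. Those of $\Scon$ are
  $\emptyset$, the singletons, the edges and $V$.

  A full scale-measure is injective here, as every singleton has to be
  a pre-image. For an injective $\sigma\colon[k]\to V$, the set
  $\sigma^{-1}(\Ext(\Scon))$ consists of the extents of $\K$ and the
  pairs that are mapped onto an edge. No pair is an extent of $\K$, so
  $\sigma$ is a full scale-measure iff its image contains no edge.\qed
\end{proof}

The scales in the earlier reductions have no duplicate objects. Our
last proposition shows why this is an obstacle once surjectivity is
required.

\begin{proposition}[Scales without Duplicates]\label{prop:gi}
  Restricted to scales without duplicate objects, DfSM reduces to graph
  isomorphism in polynomial time.
\end{proposition}
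\begin{proof}
  Two objects have the same attributes iff they lie in the same
  extents. As $\Scon$ has no duplicates, a full scale-measure from $\K$
  to $\Scon$ therefore identifies two objects iff they have the same
  attributes. Hence we may merge all duplicates in $\K$ without
  changing the answer. The question is then whether some bijection
  $G_\K\to G_\Scon$ carries $\Ext(\K)$ onto $\Ext(\Scon)$.

  A bijection does so iff it carries the meet-irreducible extents of
  $\K$ onto those of $\Scon$, since every extent is an intersection of
  meet-irreducible ones. These are the attribute extents that differ
  from the intersection of all strictly larger attribute extents, so
  they can be listed in polynomial time. For each of the two contexts,
  form the bipartite membership graph between objects and
  meet-irreducible extents, and color its two sides differently. It
  remains to test these colored graphs for isomorphism, which reduces
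  in polynomial time to isomorphism of uncolored graphs~\cite{kst}.\qed
\end{proof}

If graph isomorphism is NP-complete, then the polynomial hierarchy
collapses to its second level~\cite{bhz,kst}. Barring such a collapse,
every polynomial-time many-one reduction of an NP-complete problem to
DfSM must therefore produce scales with duplicate objects.

\section{Discussion and Conclusion}

We have derived the NP-completeness of all four ordinal motif problems,
global or local and partial or full, from a single family of instances.
These instances are very restricted. Every object has exactly two
attributes, and the concept lattices of data and motif are always
isomorphic, since both contexts arise from $\K_\emptyset$ by duplicating
objects. The difficulty lies entirely in matching the multiplicities.

For applications this suggests a distinction. The hardness of finding
global full motifs concerns scales with repeated rows. For a tool-set
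of motifs without repeated rows, Proposition~\ref{prop:gi} allows this
particular problem to be handed to a graph isomorphism solver.

\end{document}
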